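# Dynamic Margin Selection Converges Linearly: Sharp Guarantees for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic margin selection (DynaMS) saves gradient computations by training only on samples near the current decision boundary. For logistic regression on Gaussian data, Wang et al. (2023) bound its excess training loss after $T$ steps by order $\sqrt d\,T^{-1/4}$, using a critical margin so wide that almost nothing is dropped. In this paper, we prove that the same selection rule with margin $\kappa$ converges linearly, up to a floor of order $e^{-2\kappa}$. Under the original margin schedule, the rate becomes $o(T^{-2})$, with no explicit dependence on the dimension $d$. When the $N$ samples are abundant and isotropic, we allow narrow margins and determine the excess loss and the test error, including their leading constants. In particular, $d\operatorname{polylog}N$ sample gradients in total suffice for excess loss $O(d/N)$ and a test error that is optimal up to logarithmic factors.

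## 1 Introduction

Much of the cost of training a classifier goes to samples that it already handles with confidence. DynaMS (Wang et al., 2023) repeatedly sets such samples aside. A convergence theorem for it should answer two questions.

The first concerns the ***convergence rate***. A rule that looks only at the distance to the boundary also drops badly misclassified samples. The effective objective is therefore nonconvex, and a dropped sample might never return. Since the data are reused, tail bounds for fresh samples do not rule this out.

The second concerns the ***selection budget***. A guarantee explains the efficiency of selection only if it holds when most samples are dropped. The existing one needs a margin that grows with both the model norm and the training time.

In this paper, we address both questions and make three contributions:

- We prove linear convergence, up to an explicit floor, from any initialization and for any ratio $N/d$. The main tool is one inequality that holds for all the models obtained by deleting a subset of the data.
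- For abundant isotropic data, we show that $O(\log N)$ steps suffice with subsets as small as $d\operatorname{polylog}N$, and we compute the floor to leading order.
- In the same regime we compute the test error. Its leading constant is strictly smaller than that of the full-data optimum with the same norm.

## 2 Methodology

We first recall the selection rule and its known guarantee. We then treat general margin schedules, and finally narrow margins. Appendix A lists the procedure.

### 2.1 Selection with Classification Margin

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le N$, be the training set. Write $a_i=y_ix_i$, $z_i(w)=a_i^\top w$, $\ell(z)=\log(1+e^{-z})$ and $\psi(z)=-\ell'(z)=1/(1+e^z)$. The training loss is $\mathcal L(w)=\frac1N\sum_i\ell(z_i(w))$, and $w^*$ minimizes it over $\mathcal B=\{\|w\|\le D\}$.

A critical margin $\kappa$ defines the subset and the descent direction

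$$\mathcal S_\kappa(w)=\{i:|w^\top x_i|<\kappa\},\qquad h_\kappa(w)=\frac1N\sum_{i\in\mathcal S_\kappa(w)}\psi(z_i(w))\,a_i .$$

With an optional weight decay $\omega\ge0$, the update is

$$g_t=\omega w_t-h_{\kappa_t}(w_t),\qquad w_{t+1}=\Pi_{\mathcal B}(w_t-\eta g_t).\tag{1}$$

Wang et al. (2023) study $\omega=0$ and assume the norm bound that the projection enforces. They take $x_i\sim\mathcal N(0,\Sigma)$ with largest eigenvalue $\lambda$, a bounded ratio $N/d$, and

$$\kappa_t=(1+\varepsilon)\log(\zeta T-t),\qquad \zeta>1,\quad 1+\varepsilon>\max\{1,D\sqrt{\lambda/2}\}.\tag{2}$$

The condition $\varepsilon>0$ comes from their proof, which also uses *oracle labels* $y_i=\operatorname{sgn}(w_o^\top x_i)$ for a unit vector $w_o$. Their bound on $\min_t\mathcal L(w_t)-\mathcal L(w^*)$ has leading term $DE\,T^{-1/4}$, where $E\ge\sqrt{d\lambda}$.

Under (2), a fixed $w\in\mathcal B$ drops a fresh sample with probability at most $2\exp(-\frac14\log^2((\zeta-1)T))$, so little is saved. Their proof also replaces the empirical share of badly misclassified samples by a Gaussian probability, which treats $w_t$ as independent of the data. Our proofs account for this dependence.

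### 2.2 Dynamic Selection

**Convergence Analysis** Let $f(w)=\mathcal L(w)+\frac\omega2\|w\|^2$, $f^*=\min_{\mathcal B}f$ and $\hat\Sigma=\frac1N\sum_ix_ix_i^\top$.

**Theorem 1.** *Let the samples be independent, with arbitrary label distributions, and suppose $\mathbb E\exp((w^\top x_i)^2/4s^2)\le2$ for all $i$ and all $w\in\mathcal B$. Fix $\kappa\ge2$, $\omega\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ the following holds.*

*Run (1) from any $w_0\in\mathcal B$, with any margins $\kappa_0\ge\dots\ge\kappa_T\ge\kappa$ and $\eta=1/\beta$, where $\beta\ge\max\{\|\hat\Sigma\|,4\omega\}$. Let $\mu\in(0,\beta]$ satisfy $\max\{\omega,\|g_t\|/D\}\ge\mu$ for all $t<T$, and put $M=410(\beta/\mu)^2$. Then for all $t\ge0$ and $n\ge1$ with $t+n\le T$,*

$$\frac1n\sum_{j=t}^{t+n-1}f(w_j)-f^*\le\Big(1+\frac Mn\Big)\Big(f(w_0)e^{-t/M}+2Me^{-2\kappa}+\frac{40s^2}{\delta}e^{-\kappa^2/16s^2}\Big).\tag{3}$$

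Oracle labels supply a value of $\mu$ automatically. For other labels, weight decay supplies one.

**Corollary 1.** *Let $x_i\sim\mathcal N(0,\Sigma)$, take margins as in Theorem 1, and let $\eta=1/\beta$ with*

$$\sqrt\beta=\sqrt\lambda+\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{2\lambda\log(1/\delta)/N}.$$

*(a) Take oracle labels with $v_o=(w_o^\top\Sigma w_o)^{1/2}>0$, $\omega=0$ and $\kappa\ge2D\sqrt\beta$. There is a constant $C_*$, depending only on $D\sqrt\beta$ and $Dv_o$, such that with probability at least $1-2\delta-e^{-N/40}$,*

$$\mathcal L(w_t)-\mathcal L(w^*)\le C_*\big(e^{-t/C_*}+e^{-2\kappa}/\delta\big)\quad\text{for all }w_0\in\mathcal B,\ t<T.$$

*(b) Take arbitrary labels, $w_0=0$, an even $T\ge2\cdot10^5$ and $\omega=30\beta\sqrt{\log T/T}$. With probability at least $1-2\delta$,*

$$\min_t\mathcal L(w_t)-\mathcal L(w^*)\le15\beta D^2\sqrt{\frac{\log T}T}+\frac2T+Te^{-2\kappa}+\frac{80D^2\lambda}\delta e^{-\kappa^2/16D^2\lambda}.$$

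Appendix B contains the proofs. Schedule (2) corresponds to $\kappa=(1+\varepsilon)\log((\zeta-1)T)$. Part (a) then improves $T^{-1/4}$ for the best iterate to $O(T^{-2-2\varepsilon})$ for $w_{T-1}$, by changing only the learning rate.

The constant $C_*$ can be exponentially large in $\beta D^2$, and part (b) avoids this. Under (2) it gives $O_{\zeta,\delta}(\beta D^2\sqrt{\log T/T}+1/T)$, uniformly in $N,d,D$ and $\Sigma$. Up to the logarithm, the leading term is at most the square of $DE\,T^{-1/4}$. It is free of the dimension whenever $N\ge\operatorname{tr}\Sigma/\lambda$.

### 2.3 Selection with a Narrow Margin

The last term of (3) is small only for wide margins. With abundant data this restriction disappears. We fix $\kappa$, normalize the weights, and use

$$w_{t+1}=D\,\frac{w_t+\eta_th_\kappa(w_t)}{\|w_t+\eta_th_\kappa(w_t)\|},\qquad \eta_t=c_0D\max\Big\{1,\frac{r_t}\kappa\Big\},\qquad r_t=\frac{\pi D}2(1-c_1)^t.\tag{4}$$

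Let $\mathcal E(w)=\Pr(\operatorname{sgn}(w^\top x)\ne y)$ be the test error, and define

$$V_{\rm in}=\int_0^\kappa\psi(z)^2e^{-z^2/2D^2}dz,\qquad V_{\rm out}=\int_\kappa^\infty\psi(z)^2e^{-z^2/2D^2}dz,\qquad V_{\rm all}=V_{\rm in}+V_{\rm out}.$$

**Theorem 2.** *There are absolute constants $c,c_0,c_1,C>0$ with the following property. Let $x_i\sim\mathcal N(0,I_d)$ have oracle labels, with $d\ge2$, $D\ge1$ and $0<\kappa\le\min\{D,\log N\}$. Assume*

$$\tau:=\Big(\frac{dD\log^8N}{N\min\{\kappa,1\}}\Big)^{1/4}\le c.$$

*There are random variables $\chi_{\rm in},\chi_{\rm out},\chi_{\rm all}$, each distributed as the norm of a standard Gaussian vector in $\mathbb R^{d-1}$, such that the following holds with probability at least $1-1/N$. From every $w_0$ with $\|w_0\|=D$ and $w_0^\top w_o\ge0$, each step of (4) selects at most $C\kappa N/D$ samples. Moreover, for all $t\ge C\log N$,*

$$\mathcal L(w_t)-\mathcal L(w^*)=\frac{V_{\rm out}}N\big(\chi_{\rm out}+O(\tau\sqrt d)\big)^2,\tag{5}$$

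$$\mathcal E(w_t)=\frac{(8\pi)^{1/4}}\pi\sqrt{\frac{V_{\rm in}}{ND}}\big(\chi_{\rm in}+O(\tau\sqrt d)\big),\qquad \mathcal E(w^*)=\frac{(8\pi)^{1/4}}\pi\sqrt{\frac{V_{\rm all}}{ND}}\big(\chi_{\rm all}+O(\tau\sqrt d)\big).\tag{6}$$

*The implied constants are absolute.*

Appendix C contains the proof. For any $w_0$ on the sphere, at least one of $\pm w_0$ is an admissible start.

**Convergence Analysis** Equation (5) is a lower bound as well as an upper bound. As $d\to\infty$ and $\tau\to0$, the excess loss is $(1+o(1))\,dV_{\rm out}/N\asymp(d/N)e^{-2\kappa}$ in probability. Within the range of the theorem, excess loss $\gamma\ll d/N$ therefore requires exactly the margin $\frac12\log(d/N\gamma)+O(1)$. This margin does not grow with $D$ or $T$.

**Generalization Analysis** In the same limit, $\mathcal E(w_t)/\mathcal E(w^*)=(1+o(1))\sqrt{V_{\rm in}/V_{\rm all}}$. For $\kappa=1$ and large $D$, the ratio is about $0.88$.

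Narrower margins gain more. Take $\kappa=c^{-4}dD\log^8N/N$ and suppose this is at most $1$. Each $\chi$ is $O(\sqrt d)$ with probability at least $1-e^{-d}$. The whole run then uses $O(d\log^9N)$ sample gradients and reaches

$$\mathcal L(w_t)-\mathcal L(w^*)=O(d/N),\qquad \mathcal E(w_t)=O(d\log^4N/N).$$

No learner can guarantee an error of smaller order than $d/N$ from $N$ samples (Long, 1995). For large $d$, the full-data optimum of norm $D$ has error of order $\sqrt{d/ND}$. These counts concern gradients. Scoring the samples still takes $N$ inner products in each of the $O(\log N)$ steps.

## 3 Related Work

Earlier analyses differ in the rule that picks the samples and in how the data are reused. Table 1 compares our results with the theorem they improve.

Table 1: Guarantees for margin selection on Gaussian data. Dependence on $\zeta$ and $\delta$ is suppressed.

| Result | Setting | Margin | Excess training loss |
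|---|---|---|---|
| Wang et al. (2023) | oracle labels, bounded $N/d$ | (2) | $D\sqrt{d\lambda}\,T^{-1/4}$ |
| Corollary 1(a) | oracle labels | (2) | $C_*T^{-2-2\varepsilon}$ for large $T$ |
| Corollary 1(b) | any labels, weight decay | (2) | $\beta D^2\sqrt{\log T/T}+1/T$ |
| Theorem 2 | oracle labels, isotropic, $\tau\le c$ | fixed, may be $o(1)$ | (5), after $O(\log N)$ steps |

**Selection Strategy** Sampling near the boundary is classical in active learning, where Balcan et al. (2007) and Yan & Zhang (2017) obtain label counts nearly linear in $d$ from fresh samples. Raj & Bach (2022) prove rates for a randomized margin rule. Liu & Li (2023) identify the clipped logistic loss behind the threshold rule, and give rates for rules whose induced loss is convex. Mussmann & Liang (2018) and Kolossov et al. (2023) already showed that selection can beat training on all the data. Equation (6) quantifies this effect for the iterates of DynaMS.

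**Training Schemes** Sorscher et al. (2022) analyze static selection by the replica method. Cui & Lu (2026) rigorously treat two rounds of risk minimization on a shared pool. The dynamic bounds of Killamsetty et al. (2021) and Jin et al. (2026) add a selection bias to a sublinear optimization term. Chen & Mazumdar (2026) prove linear convergence, up to statistical error, for full-data gradient descent with noisy labels. Like them, we combine a population contraction with uniform deviation bounds in Theorem 2.

Several other tools are borrowed. Writing a capped loss as a minimum over subsets is the majorization view of self-paced learning (Meng et al., 2015). Linear rates from error bounds follow Luo & Tseng (1993), and the use of a nonvanishing gradient on a curved set goes back to Levitin & Polyak (1966). Our union bound over deleted sets is in the spirit of sample compression (Littlestone & Warmuth, 1986) and of sampling and discarding (Campi & Garatti, 2011). We also use geometric step sizes (Goffin, 1977) and leave-one-out comparison (El Karoui, 2013).

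## 4 Conclusion

We showed that dynamic margin selection converges linearly up to a floor, although it reuses its data and ignores its worst mistakes. For abundant isotropic data we found the floor and the test error to leading order, down to subsets of nearly $d$ samples. Like the original theorem, our results concern linear models with selection at every step. Less frequent selection, and narrow margins for general covariances, remain open.

# Appendix

## A Algorithm Procedure

**Algorithm 1** Margin selection at every step

**Input:** training set, radius $D$, start $w_0$, margins $\kappa_t$, learning rates.

For $t=0,\dots,T-1$:

1. Score all samples and form $\mathcal S_{\kappa_t}(w_t)$.
2. Compute $h_{\kappa_t}(w_t)$ on this subset.
3. Update by (1) for Theorem 1, or by (4) for Theorem 2.

## B Proof for Theorem 1

For $I\subseteq[N]$, let

$$f_I(w)=\frac1N\sum_{i\notin I}\ell(z_i(w))+\frac\omega2\|w\|^2,$$

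and let $w^I$ be its minimizer over $\mathcal B$ of least norm. The vector $w^I$ is independent of the samples in $I$. Write $z_-=\max\{-z,0\}$ and $b=8s^2\delta^{-1}e^{-\kappa^2/16s^2}$.

We first show that a model close to $w^I$ cannot badly misclassify all of $I$, unless $I$ is negligible.

**Lemma 1.** *With probability at least $1-\delta$, every $I\subseteq[N]$ satisfies*

$$\frac1N\sum_{i\in I}\Big(z_i(w^I)_-^2-\frac{\kappa^2}4\Big)\le b.\tag{7}$$

*On this event, every $w$ with $z_i(w)\le-\kappa$ for all $i\in I$ satisfies*

$$\frac1N\sum_{i\in I}z_i(w)^2\le4\|\hat\Sigma\|\,\|w-w^I\|^2+4b.\tag{8}$$

*Proof of Lemma 1.* Put

$$W_I=\exp\Big(\sum_{i\in I}\frac{z_i(w^I)_-^2-\kappa^2/4}{4s^2}\Big),\qquad p=2e^{-\kappa^2/16s^2}.$$

Conditioning on the samples outside $I$ gives $\mathbb EW_I\le p^{|I|}$. Hence $\sum_{I\ne\emptyset}\mathbb EW_I\le(1+p)^N-1\le e^{Np}-1$. By Markov's inequality, with probability at least $1-\delta$, every nonempty $I$ has

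$$W_I\le(e^{Np}-1)/\delta\le e^{Np/\delta},$$

where the last step uses convexity of the exponential. Taking logarithms gives (7).

Let $Z$ be the left side of (8). We have $|z_i(w)|\le z_i(w^I)_-+|a_i^\top(w-w^I)|$ on $I$, and $\kappa^2|I|/N\le Z$. So (7) gives $Z\le Z/2+2b+2\|\hat\Sigma\|\|w-w^I\|^2$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 1, and define

$$\Phi_t=\min_{J\subseteq[N]}\Big\{f_J(w_t)+\frac{|J|}N\ell(-\kappa_t)\Big\}\le f(w_t).$$

The minimum is attained at $I=\{i:z_i(w_t)\le-\kappa_t\}$.

Fix $t<T$ and write $w=w_t$, $w^+=w_{t+1}$ and $G=\beta(w-w^+)$. The projection gives

$$G=g_t+\nu w^+,\qquad\nu\ge0,\qquad\nu=0\text{ unless }\|w^+\|=D.$$

Also $\nabla f_I(w)=g_t+\xi$, where $\xi$ collects the samples with $z_i(w)\ge\kappa_t$. Cauchy–Schwarz gives $\|\xi\|\le\sqrt\beta e^{-\kappa}$. Put $R=\|G\|+\|\xi\|$ and $A=(\beta/\mu)^2\ge1$.

**Descent.** We have $0\preceq\nabla^2f_I\preceq\beta/2$. Since $\nu\,w^{+\top}(w^+-w)\ge0$, we also have $g_t^\top(w^+-w)\le-\|G\|^2/\beta$. Thus

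$$f_I(w^+)-f_I(w)\le-\frac{3\|G\|^2}{4\beta}+\frac{\|\xi\|\|G\|}\beta\le-\frac{\|G\|^2}{2\beta}+e^{-2\kappa}.$$

Because $\kappa_{t+1}\le\kappa_t$, we have $\Phi_t-\Phi_{t+1}\ge f_I(w)-f_I(w^+)$. Setting $d_t=\Phi_t-\Phi_{t+1}+e^{-2\kappa}$, we obtain

$$d_t\ge0,\qquad f_I(w)-f_I(w^+)\le d_t,\qquad R^2/\beta\le4d_t+2e^{-2\kappa}.\tag{9}$$

**Distance to $w^I$.** Let $H$ be the average Hessian of $f_I$ between $w$ and $w^+$. Then

$$\nabla f_I(w^+)+\nu w^+=(\mathrm{Id}-H/\beta)G+\xi,$$

which has norm at most $R$. Put $r=\|w^+-w^I\|$ and $\gamma=f_I(w^+)-f_I(w^I)\ge0$. The function $f_I+\frac\nu2\|\cdot\|^2$ is $(\omega+\nu)$-strongly convex, and $\nu\|w^I\|^2\le\nu\|w^+\|^2$. Therefore

$$\gamma+\tfrac12(\omega+\nu)r^2\le Rr.$$

Since $\nu D\ge\|g_t\|-\|G\|$, the hypothesis on $\mu$ gives $\omega+\nu\ge\mu-\|G\|/D$. With $r\le2D$, this yields $\gamma+\mu r^2/2\le2Rr$. Hence $r\le4R/\mu$, and

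$$\gamma\le2R^2/\mu\le2AR^2/\beta,\qquad\|w-w^I\|\le5R/\mu.\tag{10}$$

**Recursion.** For $z\le-2$ we have $\ell(z)\le z^2$. So (8) and (10) give $f(w)-f_I(w)\le100AR^2/\beta+4b$. Also $f_I(w^I)\le f^*$. Combining these with (9) and (10),

$$f(w_t)-f^*\le d_t+102A(4d_t+2e^{-2\kappa})+4b\le M(\Phi_t-\Phi_{t+1})+b',\tag{11}$$

where $b'=2Me^{-2\kappa}+4b$. Since $\Phi_t\le f(w_t)$, the quantity $X_t=\Phi_t-f^*-b'$ satisfies $X_{t+1}\le(1-1/M)X_t$. Thus

$$\Phi_t\le f^*+b'+f(w_0)e^{-t/M}.$$

For a lower bound, note that $\kappa\ge2$ implies

$$\ell(z)-\ell(-\kappa_t)\le z_--\kappa/2\le(z_-^2-\kappa^2/4)/\kappa.$$

By (7), for every $t\le T$,

$$\Phi_t\ge f_I(w^I)+\frac{|I|}N\ell(-\kappa_t)\ge f(w^I)-b/\kappa\ge f^*-b.$$

Average (11) over $t,\dots,t+n-1$ and insert the upper bound on $\Phi_t$ and the lower bound on $\Phi_{t+n}$. This gives (3). ∎

*Proof of Corollary 1.* Gaussian data satisfy the moment condition with $s^2=D^2\lambda$. We use the standard Chevet–Gordon bound with Gaussian concentration: a matrix $X$ with $n$ independent $\mathcal N(0,\Sigma)$ rows satisfies

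$$\Pr\big(\|X\|>\sqrt{n\lambda}+\sqrt{\operatorname{tr}\Sigma}+t\sqrt\lambda\big)\le e^{-t^2/2}.\tag{12}$$

Hence $\|\hat\Sigma\|\le\beta$ with probability at least $1-\delta$.

(a) By Hoeffding's inequality, with probability at least $1-e^{-N/40}$, at least half of the samples have $a_i^\top w_o\ge v_o/2$. For any $w\in\mathcal B$, at most a quarter have $|z_i(w)|\ge2D\sqrt\beta$. All $a_i^\top w_o$ are nonnegative, so

$$\|g_t\|\ge w_o^\top h_{\kappa_t}(w_t)\ge v_oe^{-2D\sqrt\beta}/16.$$

Apply (3) with $n=1$ and $\mu=\min\{\beta,v_oe^{-2D\sqrt\beta}/16D\}$. Then use $f(w_0)\le1+D\sqrt\beta$, $s\le D\sqrt\beta$ and $\kappa^2/16s^2\ge2\kappa-16s^2$.

(b) Here $\omega\le\beta/4$. Apply (3) with $\mu=\omega$ and $t=n=T/2$. Then $M\le T/4$ and $e^{-t/M}\le1/T$. Finally, $\mathcal L(w)-\mathcal L(w^*)\le f(w)-f^*+\omega D^2/2$. ∎

## C Proof for Theorem 2

Let $\phi$ be the standard normal density, $\phi_0=\phi(0)$ and $u=Dw_o$. Let $P_w$ be the projector onto $w^\perp$, and let $\hat{\mathbb E}$ denote the sample mean. For a generic sample write $a=yx$ and $z_w=a^\top w$. Note that $z_u\ge0$, and that $|z_w|$ has density at most $1/\|w\|$. Put

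$$k=\min\{\kappa,1\},\quad\Lambda=\log N,\quad\Delta=\frac{d\Lambda}N,\quad\sigma=\sqrt{\frac d{ND}},\quad\rho=\Lambda\sqrt{D\Delta},\quad\rho'=\sqrt k\,\rho.$$

These satisfy

$$\rho=D\Lambda^{3/2}\sigma=\sqrt k\,\tau^2\Lambda^{-5/2},\qquad\rho'=k\tau^2\Lambda^{-5/2},\qquad D\Delta=k\tau^4\Lambda^{-7}\le\rho'.\tag{13}$$

We choose absolute constants in the order $c_0$, $c_1$, a large $K$, and finally $c$. Taking $c$ small forces $N$ to be large. The constants in Lemma 2 and Lemma 3(a,b) do not depend on $K$. Others may.

For an interval $J$, define

$$m_J(w)=\hat{\mathbb E}[\psi(z_w)\mathbf 1\{z_w\in J\}a],\qquad\tilde m_J=m_J-\mathbb Em_J,\qquad n_J=P_um_J(u)=P_u\tilde m_J(u).$$

The subscripts in, out and all denote $(-\kappa,\kappa)$, $[\kappa,\infty)$ and $\mathbb R$. Thus $h_\kappa=m_{\rm in}$, $-\nabla\mathcal L=m_{\rm all}$ and $n_{\rm all}=n_{\rm in}+n_{\rm out}$. Since $D\ge\max\{1,\kappa\}$,

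$$V_{\rm in}\asymp k,\qquad V_{\rm out}\asymp e^{-2\kappa},\qquad V_{\rm all}\asymp1.$$

Set $\sigma_J=\sqrt{V_J}\,\sigma$. Let $J_*$ be out if $\kappa\ge1$ and in otherwise, and write $\sigma_*=\sigma_{J_*}$.

We begin with uniform concentration.

**Lemma 2.** *With probability at least $1-3N^{-4}$, the following hold for all unit vectors $v$.*

*(a) $\sum_{i\in I}(v^\top a_i)^2\le C(d+|I|\Lambda)$ for all $I\subseteq[N]$.*

*(b) For $j\in\{0,1,2\}$ and every Boolean combination $A$ of four halfspaces,*

$$\big|(\hat{\mathbb E}-\mathbb E)[\mathbf 1_A(a)(v^\top a)^j]\big|\le C\Lambda^{j/2}\big(\sqrt{\Pr(A)\Delta}+\Delta\big).$$

*Proof of Lemma 2.* For (a), apply (12) with $t^2=10|I|\Lambda$ and take a union bound.

For (b), we use the relative Vapnik–Chervonenkis inequality (see Boucheron et al., 2005, Section 5). For a class of VC dimension $d'$, with probability at least $1-\delta$, every member $A$ satisfies

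$$|(\hat{\mathbb E}-\mathbb E)\mathbf 1_A|\le C(\sqrt{\Pr(A)\Delta'}+\Delta'),\qquad\Delta'=(d'\log N+\log(1/\delta))/N.$$

Boolean combinations of five halfspaces have $d'=O(d)$. Taking $\delta=N^{-4}$ proves the case $j=0$.

For $j\ge1$, integrate this inequality over the sets $A\cap\{\pm v^\top a>t\}$ against $jt^{j-1}dt$, for $0\le t\le4\sqrt\Lambda$. The remaining part of the integrand is at most $|v^\top a|^j\mathbf 1\{|v^\top a|>4\sqrt\Lambda\}$, whose expectation is $O(\Lambda N^{-8})$. By the case $j=0$, at most $CN\Delta$ samples contribute to it. By (a), its sample mean is at most $C\Lambda^{j/2}\Delta$. ∎

**Lemma 3.** *On the event of Lemma 2, the following hold.*

*(a) If $\|w\|=D$, then $|\mathcal S_\kappa(w)|\le C\kappa N/D$ and $\|\tilde m_{\rm in}(w)\|\le C\rho'/D$.*

*(b) If $\|w-u\|\le1/2$, then $\nabla\mathcal L(w)$ and $\nabla^2\mathcal L(w)$ are within $C\rho/D$ of their expectations.*

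*(c) For $J\in\{{\rm in},{\rm out},{\rm all}\}$, we have $\|\tilde m_J(u)\|\le C\Lambda\sigma_J$ and*

$$\|n_J\|=\sqrt{2\phi_0V_J/ND}\,\big(\chi_J+O(\tau\sqrt d)\big),$$

*where $\chi_J$ has the law stated in Theorem 2, and $\chi_J\le C\Lambda\sqrt d$ on this event.*

*(d) If $\|w\|=D$ and $\|w-u\|\le K\rho'$, then $P_w\tilde m_{J_*}(w)=n_{J_*}+O(\tau\sigma_*)$.*

*Proof of Lemma 3.* We use the representation

$$\psi(z)\mathbf 1\{z\in J\}=\int_0^{\sup_J\psi}\mathbf 1\{z\in J_t\}\,dt,\qquad J_t=J\cap\{\psi>t\}.\tag{14}$$

Each $J_t$ is an interval, so Lemma 2(b) applies under the integral.

(a) Each set involved has probability at most $\kappa/D$. Now use $\Delta\le\kappa/D$ and $\kappa\le k\Lambda$.

(b) Here $\Pr(|z_w|<|r|)\le2|r|/D$ and $\Pr(z_w<0)\le C/D$. Apply Lemma 2(b) with $j=1$ and $j=2$, respectively, to

$$\psi(z)=\int_{\mathbb R}\ell''(r)\mathbf 1\{z<r\}\,dr,\qquad\ell''(z)=\int_0^\infty|\ell'''(r)|\mathbf 1\{|z|<r\}\,dr.$$

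Both weights decay exponentially, so both deviations are at most $C\Lambda\sqrt{\Delta/D}=C\rho/D$.

(c) The probability of $z_u\in J_t$ is at most $1/D$ times the length of $J\cap(0,\log(1/t))$. Integrating (14) gives $\|\tilde m_J(u)\|\le C\sqrt{\Lambda V_J\Delta/D}=C\Lambda\sigma_J$.

Let $Q_J=\hat{\mathbb E}[\psi(z_u)^2\mathbf 1\{z_u\in J\}]$, so that $\mathbb EQ_J=2\phi_0V_J/D$. The same integration with $j=0$ and weight $2t$ gives

$$Q_J/\mathbb EQ_J=1+O(\sqrt{D\Delta/k})=1+O(\tau/\Lambda).$$

Conditionally on all $w_o^\top x_i$, the vectors $P_ua_i$ are independent standard Gaussians in $u^\perp$. Hence $\|n_J\|=\sqrt{Q_J/N}\,\chi_J$, where $\chi_J$ has the required law. (If $Q_J=0$, set $\chi_J=\|P_ua_1\|$.) The bound on $\tilde m_J(u)$ gives $\chi_J\le C\Lambda\sqrt d$, and (c) follows.

(d) Except with probability $2N^{-8}$, we have $|z_w-z_u|\le4K\rho'\sqrt\Lambda$. So the events $z_w\in J_t$ and $z_u\in J_t$ have a symmetric difference of probability at most $C\rho'\sqrt\Lambda/D$. Apply Lemma 2(b) to its two parts. For $J=J_*$, (13) gives

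$$\|\tilde m_J(w)-\tilde m_J(u)\|\le C(\sup_J\psi)\,\Lambda^{5/4}\sqrt{\rho'}\,\sigma=C(\sup_J\psi)\sqrt k\,\tau\sigma\le C\tau\sigma_*.$$

Finally, use (c) and $\|P_w-P_u\|\le C\rho'\le C\tau/\Lambda$. ∎

Next we compute the population direction. Let $q(r)=\Pr(|g|<r)$ for $g\sim\mathcal N(0,1)$. Then $q(r)\asymp\min\{r,1\}$ and $1-q(r)\le1/r$.

**Lemma 4.** *If $\|w\|=D$ and $w$ makes angle $\theta$ with $w_o$, then for every $\kappa\in(0,\infty]$,*

$$P_w\mathbb Eh_\kappa(w)=\phi_0\,q\Big(\frac\kappa{D\sin\theta}\Big)P_ww_o.$$

*Proof of Lemma 4.* Both sides vanish when $\sin\theta=0$. Otherwise, write $y\psi(yw^\top x)=\frac12(y-\tanh(w^\top x/2))$. The second term depends only on $w^\top x$, so it contributes nothing to the mean in $w^\perp$.

Let $p=P_ww_o/\sin\theta$, $g=w^\top x/D$ and $g'=p^\top x$. Then $y=\operatorname{sgn}(g\cos\theta+g'\sin\theta)$, so $\mathbb E[yg'\mid g]=2\phi(g\cot\theta)$. Directions orthogonal to both $w$ and $p$ have zero mean. The component along $p$ is

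$$\int_{|g|<\kappa/D}\phi(g\cot\theta)\phi(g)\,dg=\phi_0\sin\theta\;q\Big(\frac\kappa{D\sin\theta}\Big).\qquad∎$$

**Lemma 5.** *With probability at least $1-1/N$, the event of Lemma 2 holds, $w^*$ is unique, $\|w^*\|=D$, $\|w^*-u\|\le K\rho$ and $\min_iz_i(w^*)\ge-1/2$. Moreover, whenever $\|w\|=D$ and $\|w-u\|\le K\rho$,*

$$P_wm_{\rm all}(w)=-\frac{\phi_0}D(w-w^*)+O\Big(\frac\rho D\|w-w^*\|\Big),\tag{15}$$

$$\mathcal L(w)-\mathcal L(w^*)=\frac{\phi_0}{2D}(1+O(\rho))\|w-w^*\|^2.\tag{16}$$

*Proof of Lemma 5.* **Location.** Minimize $\mathcal L$ over the cap $\{\|w\|=D,\ \|w-u\|\le K\rho\}$. On its boundary, Lemmas 3(b) and 4 give

$$p^\top m_{\rm all}(w)\ge(\phi_0K/2-C)\rho/D>0$$

for large $K$. Moving towards $u$ then decreases $\mathcal L$. So the minimizer is interior to the cap and satisfies $m_{\rm all}(w)=\nu w$. Taking the inner product with $w_o$ shows $\nu>0$. This point minimizes the strongly convex function $F=\mathcal L+\frac\nu2\|\cdot\|^2$ over $\mathbb R^d$, so it is the unique minimizer $w^*$ of $\mathcal L$ over $\mathcal B$.

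**Margins.** Apply the same argument without sample $i$. With probability $1-O(N^{-4})$, the resulting minimizer $w^{\{i\}}$ is within $2K\rho$ of $u$. It is independent of $x_i$. So, except with a further probability $2N^{-8}$,

$$z_i(w^{\{i\}})\ge z_i(u)-8K\rho\sqrt\Lambda\ge-1/2.$$

Adding the optimality inequalities for $w^*$ and $w^{\{i\}}$ gives $\ell(z_i(w^*))\le\ell(z_i(w^{\{i\}}))$, hence $z_i(w^*)\ge-1/2$. A union bound over $i$ gives the stated probability.

**Expansion.** On $\|w-u\|\le1/2$, the second and third derivatives of $\mathbb E\mathcal L$ have norm at most

$$C\,\mathbb E\big[(\ell''+|\ell'''|)(\|w\|g)\,(1+|g|)^3\big]\le C/D.$$

The matrix $\mathbb E\nabla^2\mathcal L(u)$ acts on $u^\perp$ as the scalar $H=\mathbb E\ell''(Dg)$. Integration by parts gives

$$\|\mathbb Em_{\rm all}(u)\|=\mathbb E[\psi(D|g|)|g|]=\phi_0-DH.$$

Since $\nu D=\|m_{\rm all}(w^*)\|$, Lemma 3(b) yields $\nu+H=\phi_0/D+O(\rho/D)$.

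As $w-w^*$ is orthogonal to $w+w^*$, its components along $w_o$ and along $w/D$ are $O(\rho\|w-w^*\|)$. Using Lemma 3(b) again, at every point of the segment from $w^*$ to $w$ we have

$$\nabla^2F\cdot(w-w^*)=\frac{\phi_0}D(w-w^*)+O\Big(\frac\rho D\|w-w^*\|\Big).$$

Now $\nabla F(w^*)=0$, $P_w\nabla F(w)=-P_wm_{\rm all}(w)$, and $F-\mathcal L$ is constant on the sphere. Integrating along the segment proves (15) and (16). ∎

The last lemma identifies the point that attracts the iterates. Define

$$\hat w=w^*-\frac D{\phi_0}n_{\rm out}\quad(\kappa\ge1),\qquad\hat w=u+\frac D{\phi_0}n_{\rm in}\quad(\kappa<1).$$

**Lemma 6.** *On the event of Lemma 5, whenever $\|w\|=D$ and $\|w-u\|\le K\rho'$,*

$$P_wh_\kappa(w)=-\frac{\phi_0}D(w-\hat w)+O\Big(\frac\tau D\|w-\hat w\|+\tau\sigma_*\Big).$$

*Proof of Lemma 6.* **Case $\kappa<1$.** Lemma 4, the bound $1-q(r)\le1/r$ and the identity $P_ww_o=P_w(u-w)/D$ give

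$$P_w\mathbb Eh_\kappa(w)=\frac{\phi_0}D(u-w)+O\Big(\frac{\rho'^2}{kD}\Big).$$

By (13), the error is $O(\tau\sigma_*)$. Adding Lemma 3(d) proves the claim.

**Case $\kappa\ge1$.** Here $\rho'=\rho$ and $h_\kappa=m_{\rm all}-m_{\rm out}-m_{(-\infty,-\kappa]}$. The first term is handled by (15).

For the second term, the vector

$$\mathbb E\big[\psi(|z_w|)\mathbf 1\{|z_w|\ge\kappa\}\operatorname{sgn}(w^\top x)\,x\big]$$

is parallel to $w$. Its integrand differs from that of $\mathbb Em_{\rm out}(w)$ only when $z_w\le-\kappa$. This event forces $|x^\top(w-u)|\ge1$, so it has probability at most $2N^{-8}$. By Cauchy–Schwarz, $\|P_w\mathbb Em_{\rm out}(w)\|\le2e^{-\kappa}N^{-4}=O(\tau\sigma_*)$. Lemma 3(d) now gives $P_wm_{\rm out}(w)=n_{\rm out}+O(\tau\sigma_*)$.

For the third term, let $I=\{i:z_i(w)\le-\kappa\}$ and $r=\|w-w^*\|\le2K\rho$. By Lemma 5, $|a_i^\top(w-w^*)|\ge1/2$ on $I$. Lemma 2(a) gives $|I|/4\le C(d+|I|\Lambda)r^2$. Since $r^2\Lambda$ is small, it follows that $|I|\le Cdr^2\le d/\Lambda$. Cauchy–Schwarz and Lemma 2(a) then give

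$$\|m_{(-\infty,-\kappa]}(w)\|\le C\sqrt{|I|d}/N\le Cdr/N\le C\rho r/D.$$

Combine the three terms, using $r\le\|w-\hat w\|+CD\Lambda\sigma_*$ and $\rho\Lambda\le\tau$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 5. The bound on the subset size is Lemma 3(a). It implies $|w_t^\top h_\kappa(w_t)|\le C\kappa^2/D$. Since $\kappa\le D$, for small $c_0$ we get $\eta_t|w_t^\top h_\kappa(w_t)|\le D^2/2$. So (4) can be written as

$$w_{t+1}=D\frac{w_t+v_t}{\|w_t+v_t\|},\qquad v_t=\tilde\eta_tP_{w_t}h_\kappa(w_t),\qquad\tilde\eta_t\in[\eta_t/2,2\eta_t].$$

**Global phase.** Let $\theta_t$ be the angle between $w_t$ and $w_o$, and let $R_t=\max\{r_t,K\rho'\}\le\pi D/2$. We prove $D\theta_t\le R_t$ by induction. It holds at $t=0$.

Since $K\rho'\le\kappa$, we have $\eta_t=c_0DR_t/\min\{R_t,\kappa\}$. By Lemmas 4 and 3(a), $v_t=b_tp+\xi_t$, where $p$ is the unit tangent towards $w_o$ and

$$b_t\asymp c_0R_t\frac{\min\{D\theta_t,\kappa\}}{\min\{R_t,\kappa\}},\qquad\|\xi_t\|\le\frac{CR_t}K.$$

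The constants here do not depend on $K$. For small $c_0$, there is therefore an absolute $c_1\in(0,1/4]$ with $4c_1D\theta_t\le b_t\le R_t/2$.

The angle between $w_t+b_tp$ and $w_o$ is $|\theta_t-\arctan(b_t/D)|$. Since $b_t\le D$, this angle is at most

$$\frac1D\max\{D\theta_t-b_t/2,\ b_t\}\le(1-2c_1)\frac{R_t}D.$$

Adding $\xi_t$ changes the angle by at most $2\|\xi_t\|/D$, which is at most $c_1R_t/D$ for large $K$. Thus $D\theta_{t+1}\le(1-c_1)R_t\le R_{t+1}$.

After $O(\Lambda)$ steps we have $r_t\le K\rho'$. From then on, $\eta_t=c_0D$, $\|w_t-u\|\le K\rho'$ and $\|v_t\|\le C\rho'$.

**Local phase.** Normalization moves $w_t+v_t$ by at most $\|v_t\|^2/2D\le C\tau\|v_t\|$. Lemma 6 therefore gives

$$\|w_{t+1}-\hat w\|\le(1-c_0\phi_0/2+C\tau)\|w_t-\hat w\|+C\tau D\sigma_*.$$

For small $c$, the contraction factor is at most $1-c_0\phi_0/4$. The distance at the start of this phase is $O(1)$, and $\tau D\sigma_*\ge N^{-3}$. Hence $\|w_t-\hat w\|\le C\tau D\sigma_*$ for all $t\ge C\Lambda$.

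**Loss and test error.** Equation (15) at $w=u$, together with $\rho^2\le\tau D\sigma$, gives

$$w^*-u=\frac D{\phi_0}n_{\rm all}+O(\tau D\sigma).$$

Among in and out, the interval other than $J_*$ has $V_J\asymp1$. So in both cases of the definition of $\hat w$,

$$w_t-w^*=-\frac D{\phi_0}n_{\rm out}+O(\tau D\sigma_{\rm out}),\qquad w_t-u=\frac D{\phi_0}n_{\rm in}+O(\tau D\sigma_{\rm in}).$$

By Lemma 3(c), each of these three vectors has norm

$$\sqrt{\frac{2DV_J}{\phi_0N}}\big(\chi_J+O(\tau\sqrt d)\big)$$

for the corresponding $J$. Substituting in (16) gives (5). The factor $1+O(\rho)$ is absorbed because $\rho\chi_J\le C\tau\sqrt d$.

Finally, a vector $w$ in the cap of Lemma 5 has test error

$$\mathcal E(w)=\frac\theta\pi=(1+O(\rho^2))\frac{\|w-u\|}{\pi D}.$$

Since $\sqrt{2/\phi_0}=(8\pi)^{1/4}$, this gives (6). ∎
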